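# Optimal Dynamic Regret and the Price of Unknown Drift in Non-stationary Reinforcement Learning under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) with general function approximation in the model of Feng et al. (2023). Transitions drift with total variation $\Delta_P$. Rewards have total variation $\Delta_R$, are chosen by an adaptive adversary, and are revealed after each episode. The existing guarantee has a fourth-root dependence on the transition drift and requires its local values as input.

We give an algorithm that needs no information about the drift. For any chosen $B\ge\sqrt K$, its dynamic regret over $K$ episodes is

$$\Delta_R+\widetilde O\Big(B+\Delta_P^{1/3}K^{2/3}+K\sqrt{\min\{1,\Delta_P\}/B}\Big),$$

omitting horizon and complexity factors. Two lower bounds explain this rate. First, the last term is necessary, although it disappears when $\Delta_P$ is known. Second, our factor $d^{1/2}(\log|\mathcal F|)^{1/3}$ in the middle term is optimal when $\log K\lesssim\log|\mathcal F|\lesssim d$, where $d$ is the dynamic Bellman Eluder dimension of the class $\mathcal F$. This holds even if the optimal policy never changes.

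## 1 Introduction

An agent in a changing environment has to decide how much of its past to trust. Feng et al. (2023) posed this problem for Markov decision processes (MDPs) with a general class of value functions. They introduced the dynamic Bellman Eluder (DBE) dimension $d$ and the algorithm SW-OPEA. With the best window, their main theorem (their Theorem 5.2 and Corollary 5.3) gives dynamic regret

$$\widetilde O\Big(\Delta_R+H\Delta_P+H^2\sqrt{d\iota K}+H^2K\sqrt d\,(\iota L)^{1/4}\Big).\tag{1}$$

Here $H$ is the episode length, $\iota$ is the log-size of the function class, and $L\ge\Delta_P/(HK)$ is the largest one-episode change of a transition kernel. SW-OPEA must be told the variation inside every window. Its authors conjectured that this knowledge could be removed.

Bound (1) charges reward changes only additively, even when they react to the agent. Existing reductions for unknown drift do not provide this property. We therefore ask:

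> *What is the best dynamic regret under general function approximation when the transition drift is unknown and the rewards react to the agent?*

There are three difficulties. (a) A confidence radius cannot compensate for drift of unknown size. (b) An adaptive adversary can make any attempt to detect drift expensive. (c) Lower bounds for linear classes need not capture the difficulty of nonlinear ones. Our contributions are as follows.

**Algorithm:** We propose RW-Audit. Its planner charges each candidate function for the drift needed to reconcile it with the data. The window is drawn at random. Occasional audits freeze the reward and check whether the planner is still optimistic.

**Theory:** Theorem 5.1 gives a family of guarantees that use no knowledge of either variation. One tuning is never worse than (1), up to logarithms, which proves the conjectured rate with a different algorithm. Another tuning achieves

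$$\Delta_R+\widetilde O\big(H^{5/3}d^{1/2}(\iota\Delta_P)^{1/3}K^{2/3}\big)\quad\text{simultaneously for all }\Delta_P\ge d^{-1/2}.$$

**Lower bounds:** Theorem 5.4 shows that this rate is optimal in $d,\iota,\Delta_P$ and $K$ in the regime stated in the abstract. Theorem 5.5 shows that the trade-off in Theorem 5.1 is unavoidable. The dependence on $H$ remains open.

The table omits $H,d,\iota$ and logarithms.

| Result | Rewards | Drift information | Dynamic regret |
|---|---|---|---|
| Feng et al. (2023) | adaptive | local variations | $\Delta_R+\sqrt K+L^{1/4}K$ |
| Wei and Luo (2021), tabular or linear, bandit feedback | oblivious | none | $\sqrt K+(\Delta_R+\Delta_P)^{1/3}K^{2/3}$ |
| Theorem 5.3 | adaptive | $\Delta_P$ | $\Delta_R+\sqrt K+\Delta_P^{1/3}K^{2/3}$ |
| Theorem 5.1 | adaptive | none | $\Delta_R+B+\Delta_P^{1/3}K^{2/3}+K\sqrt{\min\{1,\Delta_P\}/B}$ |

For example, take $\Delta_P=1$ and $\Delta_R=K^{2/3}$. The first row gives at best $K^{3/4}$, the second gives $K^{8/9}$, and Theorem 5.1 gives $K^{2/3}$.

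### 1.1 Related Work

**Non-stationary MDPs:** Feng et al. (2024) supplement SW-OPEA with a restarted UCB-type method. The MASTER reduction of Wei and Luo (2021) attains the exponent $1/3$ without prior knowledge in oblivious environments, so that exponent alone is not new. Our audits adapt their idea of comparing randomly scheduled runs with an optimistic value. Such random replays also appear in Auer et al. (2019) and Chen et al. (2019). When rewards are oblivious and both variations are $o(1)$, MASTER's rate can be smaller than that of Theorem 5.1. Gerogiannis et al. (2026) study detection and restarts in piecewise-stationary tabular and linear MDPs.

**Static MDPs with general function approximation:** Our planner builds on GOLF (Jin et al., 2021) and the eluder argument of Russo and Van Roy (2013). The disagreement filter in its loss is due to Amortila et al. (2024). They combine it with GOLF under coverability, and they adapt to unknown misspecification in regression. Maximizing a penalized value appears in Liu et al. (2023). Running cautious learners at low rates appears in Lykouris et al. (2018).

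**Non-stationary bandits:** The rate $\Delta^{1/3}K^{2/3}$ goes back to Besbes et al. (2014). The closest result to Theorem 5.3 is that of Hu et al. (2026). They treat drift as misspecification and obtain $\widetilde O(d\sqrt K+d^{5/6}\Delta^{1/3}K^{2/3})$ for linear bandits with adaptive action sets and known $\Delta$.

**Lower bounds:** Du et al. (2020) and Lattimore et al. (2020) show that misspecification can be amplified by $\sqrt d$. In Theorem 5.4 every episode is exactly realizable, and drift alone produces this factor. Garivier and Moulines (2011) show that stationary regret $B$ forces regret of order $K/B$ under changes. Marinov and Zimmert (2021) and Qian and Wei (2026) use adaptive adversaries that interrupt exploration. We also use interruption in Theorem 5.5, but there the hidden transitions are oblivious and only the revealed rewards react.

## 2 Preliminaries

### 2.1 Non-stationary MDPs

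There are $K\ge2$ episodes of length $H$, each starting at $x_1$. Episode $k$ has kernels $P_h^k$ and deterministic rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. The kernels are fixed in advance and unknown. The rewards $r^k$ may depend on earlier trajectories, and the agent learns these functions after choosing its policy $\pi^k$. We write $z_h^k=(x_h^k,a_h^k)$ for the visited pairs.

Let $V_{k,s}^\pi$ be the value of $\pi$ at $x_1$ under kernels $P^k$ and rewards $r^s$, and let $V_k^*=\max_\pi V_{k,k}^\pi$. The dynamic regret is

$$\operatorname{D\text{-}Regret}(K)=\sum_{k=1}^K\big(V_k^*-V_{k,k}^{\pi^k}\big).$$

With $\|P-P'\|=\sup_z\|P(\cdot|z)-P'(\cdot|z)\|_1$, the variations are

$$\Delta_R=\sum_{k\ge2}\sum_h\|r_h^k-r_h^{k-1}\|_\infty,\qquad \Delta_P=\sum_{k\ge2}\sum_h\|P_h^k-P_h^{k-1}\|.$$

Let $\zeta_h(k,W)$ be the maximum of $\|P_h^s-P_h^t\|$ over $1\vee(k-W)\le s,t\le k$, and let $\zeta=\sum_h\zeta_h$. Each one-episode change lies in at most $W$ windows, so

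$$\sum_k\zeta(k,W)\le W\Delta_P.\tag{2}$$

### 2.2 Function Approximation

The agent has finite classes $\mathcal F_h\subseteq\mathcal G_h$ of functions $\mathcal S\times\mathcal A\to[0,H]$. Put $\mathcal F=\prod_h\mathcal F_h$ and $f_{H+1}=0$. Write $v_g(x)=\max_a g(x,a)$, and let $\pi_f$ be the greedy policy of $f$. The Bellman operator is $\mathcal T_h^kf_{h+1}=r_h^k+P_h^kv_{f_{h+1}}$.

We use the two assumptions of Feng et al. (2023), required to hold almost surely.

**Assumption 2.1 (Realizability).** The optimal action-value function $Q_k^*$ of every episode belongs to $\mathcal F$.

**Assumption 2.2 (Generalized completeness).** $\mathcal T_h^k\mathcal F_{h+1}\subseteq\mathcal G_h$ for all $k,h$.

For a confidence level $\delta\in(0,1)$, set

$$\iota=\log\big(2KH\max_h|\mathcal G_h|/\delta\big),\qquad \ell=3\log(4K/\delta)\le6\iota.$$

## 3 Dynamic Eluder Dimension

**Definition 3.1.** A sequence $z_1,\dots,z_n$ is *$\alpha$-independent* for a class $\Phi$ if every $k$ has a witness $\phi_k\in\Phi$ with

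$$\sum_{t<k}\phi_k(z_t)^2\le\alpha^2<\phi_k(z_k)^2.$$

Let $\dim(\Phi,\epsilon)$ be the greatest length of such a sequence over all $\alpha\ge\epsilon$. The *DBE dimension* at scale $\epsilon$ is $\max_h\dim(\Phi_h,\epsilon)$, where

$$\Phi_h=\{f_h-\mathcal T_h^kf_{h+1}:f\in\mathcal F,\ k\in[K]\}.$$

This is the version with point masses used in the main theorem of Feng et al. (2023). Throughout, $w_0\le K$ is the longest window an algorithm uses, and $d\ge1$ is a known almost-sure bound on the DBE dimension at scale $w_0^{-1/2}$. In comparisons with (1), we read $d$ at scale $K^{-1/2}$.

The first lemma is the usual counting bound (Russo and Van Roy, 2013).

**Lemma 3.2.** If $\phi_k\in\Phi$ and $\sum_{t<k}\phi_k(z_t)^2\le b$ for all $k$, then at most $(1+b/\alpha^2)\dim(\Phi,\alpha)$ indices satisfy $|\phi_k(z_k)|>\alpha$.

We need a version in which each function may ignore past errors below its own threshold.

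**Lemma 3.3.** Suppose that $\Phi$ is bounded in absolute value by $H$, that $\dim(\Phi,n^{-1/2})\le d$, and that $b\ge H^2$. Let $\phi_k\in\Phi$ and $u_k\ge0$ satisfy

$$\sum_{t<k}\phi_k(z_t)^2\,\mathbf 1\{|\phi_k(z_t)|>u_k\}\le b\qquad(k\le n).$$

Then $\sum_{k\le n}\big(|\phi_k(z_k)|-3\sqrt d\,u_k\big)_+\le8\sqrt{dbn}$.

Both proofs are in Appendix A.

## 4 Algorithm

RW-Audit (Random Windows with Audits) repeatedly calls one routine, $\mathrm{Plan}(k,W,s)$. The routine plans for episode $k$ from the last $W$ trajectories, using the revealed reward $r^s$, where $1\vee(k-W)\le s<k$.

**Filtered squared Bellman error.** Let $\mathcal U=\{0,H/K,2H/K,\dots,H\}$. For $f\in\mathcal F$, $g\in\mathcal G_h$ and $u\in\mathcal U$, put $y_t=r_h^s(z_h^t)+v_{f_{h+1}}(x_{h+1}^t)$ and

$$\mathcal L_h^u(f,g)=\sum_{t=1\vee(k-W)}^{k-1}\mathbf 1\{|f_h-g|(z_h^t)>u\}\Big[(f_h(z_h^t)-y_t)^2-(g(z_h^t)-y_t)^2\Big].$$

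Set $\beta=6H^2\iota$. The *tolerance* $\xi_h(f)$ is the smallest $u\in\mathcal U$ such that $\mathcal L_h^{u'}(f,g)\le\beta$ for all $g\in\mathcal G_h$ and all grid points $u'\ge u$. It exists because $\mathcal L_h^H=0$.

**Optimistic planning step.** The routine chooses $f\in\mathcal F$ to maximize

$$v_{f_1}(x_1)-3\sqrt d\sum_h\xi_h(f).$$

It returns the policy $\pi_f$ and an *index* $U\in[0,H]$, which is the positive part of this maximum.

**Window selection step.** All windows and audit lengths in Algorithm 1 are powers of two. Define

$$\epsilon_m=60H^2\sqrt{d\iota/m},\qquad B_m=K\epsilon_m.$$

An episode is *free* if it is not the continuation of an audit.

---

**Algorithm 1: RW-Audit**

**Input:** a power of two $w_0\le K$ and an absolute constant $c_0$.

Play episode 1 arbitrarily. Then run phases $w=w_0,w_0/2,\dots$ until episode $K$ ends. Phase $w$ proceeds as follows.

1. If $\epsilon_w>H$, play arbitrarily from now on. Otherwise let $M$ be the largest power of two not exceeding $\min\{w,B_w/(H\ell)\}$. Set $Z=0$, and set $S_W=0$ for all $W\le w$.
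2. At a free episode $k$, compute the index $U_k^W$ of $\mathrm{Plan}(k,W,k-1)$ for every $W\le w$. Draw one of the following options.
   - **Audit of length $m\le M$,** with probability $p_m=\epsilon_w/(4Hm)$. In episodes $t=k,\dots,k+m-1$, execute $\mathrm{Plan}(t,m,k-1)$. Let $Y$ be the average of these $m$ indices. If the audit is completed and $Y>U_k^w+2\epsilon_m$, raise an *alarm* and add $\epsilon_m/p_m$ to $Z$.
   - **Ordinary episode with window $W\le w$,** with probability $q_W$. Execute $\mathrm{Plan}(k,W,k-1)$. Here $q_W=W/(4w)$ for $W<w$, and $q_w$ is the remaining probability.
3. Let $R_k=\sum_hr_h^{k-1}(z_h^k)$. For every $W\le w$, add $U_k^W-R_k$ to $S_W$.
4. End the phase if $Z>c_0B_M$, or if $S_W>c_0\ell B_w\,w/W$ for some $W$. Otherwise return to line 2.

---

The probabilities are valid because $\sum_mp_m\le\epsilon_w/(2H)\le1/2$. They satisfy $W/(4w)\le q_W\le W/w$ for all $W\le w$. All calls share the same data, across phases as well. As with GOLF and SW-OPEA, we make no claim of computational efficiency.

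## 5 Theoretical Guarantees

### 5.1 Main Results

Write

$$\Psi=H^{5/3}d^{1/2}(\iota\Delta_P)^{1/3}K^{2/3}.$$

**Theorem 5.1 (Dynamic regret of RW-Audit).** Under Assumptions 2.1 and 2.2, there is an absolute constant $c_0$ for which the following holds. For any power of two $w_0\le K$, put $B=60H^2K\sqrt{d\iota/w_0}$. With probability at least $1-\delta$,

$$\operatorname{D\text{-}Regret}(K)\le\Delta_R+O(\ell)\left(B+\Psi+H^{5/2}K\sqrt{\frac{d\iota\,\min\{1,\sqrt d\,\Delta_P\}}{B}}\right).$$

Substituting two values of $w_0$ gives the following bounds. Neither value depends on the drift.

**Corollary 5.2.** Round $w_0$ down to a power of two. With probability at least $1-\delta$:

(i) For $w_0=K$, the regret is at most

$$\Delta_R+O(\ell)\Big(H^2\sqrt{d\iota K}+\Psi+H^{3/2}(d\iota)^{1/4}K^{3/4}\min\{1,\sqrt d\,\Delta_P\}^{1/2}\Big).$$

(ii) For $w_0=\min\{K,(H^2d\iota K^2)^{1/3}\}$, the regret is at most

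$$\Delta_R+O(\ell)\,H^{5/3}(d\iota)^{1/3}\big(1+\sqrt d\,\Delta_P\big)^{1/3}K^{2/3}.$$

If the minimum in (ii) equals $K$, its bound is at least $HK$ and holds trivially.

**Comparison with SW-OPEA:** Since $\Delta_P\le HKL$, we have $\Psi\le H^2K\sqrt d(\iota L)^{1/3}$. Since $\min\{1,x\}^{1/2}\le x^{1/4}$, the last term in (i) is at most $H^{7/4}d^{3/8}K(\iota L)^{1/4}$. Bound (1) is informative only when $\iota L\le1$, so (i) recovers it with no drift information. Part (ii) replaces the fourth root by a cube root, and the largest change by the average change, whenever $\Delta_P\ge d^{-1/2}$.

If the total variation is known, the planner alone suffices.

**Theorem 5.3 (Fixed window).** Under the same assumptions, fix any integer $w=w_0\in[K]$ and execute $\mathrm{Plan}(k,w,k-1)$ in every episode $k\ge2$. With probability at least $1-\delta$,

$$\operatorname{D\text{-}Regret}(K)\le\Delta_R+O\big(H^2K\sqrt{d\iota/w}+H\sqrt d\,w\Delta_P\big).$$

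The best $w$ gives $\Delta_R+O(H^2\sqrt{d\iota K}+\Psi)$.

In the next two theorems, every instance satisfies Assumptions 2.1 and 2.2 with $\mathcal G_h=\mathcal F_h$. The dimension bounds hold at every scale, and the algorithm may depend on the class and on all stated parameters.

**Theorem 5.4 (Minimax lower bound).** There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $\Delta\ge0$, let $N\ge(16K)^8$ be an integer, and let $d\ge120\log N$. There is a class with $|\mathcal F|\le N^2$ such that every algorithm has, on some instance and with probability at least $1/2$,

$$\operatorname{D\text{-}Regret}(K)\ge cH\min\Big\{K,\ \sqrt{dK\log N}+d^{1/2}(\Delta\log N)^{1/3}K^{2/3}\Big\}.$$

This instance has DBE dimension at most $d$, $\Delta_R=0$ and $\Delta_P\le\Delta$. One policy is optimal in all its episodes.

The construction has $N$ actions. For a linear bandit with $N$ fixed actions in $\mathbb R^d$, restarting the algorithm of Bubeck et al. (2012) gives the drift term $(d\Delta\log N)^{1/3}K^{2/3}$. General classes are therefore harder by a factor $d^{1/6}$.

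**Theorem 5.5 (Price of unknown drift).** There is an absolute constant $c>0$ with the following property. Let $H=2$, $0<\Delta\le1$, $B\Delta\ge1$ and $B^3\le cK^2\Delta$. There are a class with $\log|\mathcal F|=O(\log K)$ and a family of instances, each with DBE dimension $O(\log K)$ and $\Delta_R\le3B\Delta$, such that every algorithm satisfies at least one of the following.

1. On an instance with $\Delta_P=0$, its regret exceeds $B$ with probability greater than $1/4$.
2. On an instance with $\Delta_P\le\Delta$, its regret is at least $cK\sqrt{\Delta/B}$ with probability at least $1/2$.

For $B\ge\sqrt K$, the conditions on $B$ exclude only cases where $K\sqrt{\Delta/B}=O(B)$. Thus the last term of Theorem 5.1 has the right dependence on $K$, $B$ and $\Delta_P$, up to logarithms.

In particular, no algorithm guarantees $\widetilde O(\Delta_R+K^\alpha+\Delta_P^{1/3}K^{2/3})$ for unknown $\Delta_P$ and a fixed $\alpha\in[1/2,2/3)$, even with polynomial factors in $d$ and $\iota$. To see this, take $B=K^{\alpha+\eta}$ and $\Delta=K^{-\eta}$ with $0<\eta<1/3-\alpha/2$. For large $K$, both alternatives contradict the guarantee.

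The term $\Delta_R$ is also necessary. In each episode, give reward $\eta$ to one of two actions, chosen uniformly and independently, and reward zero to the other. Then $\Delta_R\le\eta K$ and the expected regret is $\eta K/2$.

### 5.2 Proof Sketch of Theorem 5.1

The complete proof is in Appendices B and C. Following Feng et al. (2023), we first shift the benchmark by one episode. We have $V_K^*\le H$ and $V_{k,k-1}^\pi-V_{k,k}^\pi\le\sum_h\|r_h^k-r_h^{k-1}\|_\infty$. Hence

$$\operatorname{D\text{-}Regret}(K)\le H+\Delta_R+\sum_{k=2}^K\big(V_{k-1}^*-V_{k,k-1}^{\pi^k}\big).\tag{3}$$

The reward variation plays no further role.

**Step I:** The true value function has tolerance $O(H\zeta_h+H/K)$. The index is therefore optimistic up to an error linear in the local drift. Lemma 3.3 shows that the penalty pays for the tolerance of the selected function.

**Step II:** Neither test ends a phase whose window is short enough for the true $\Delta_P$. Every phase that is reached thus has $B_w=O(B+\Psi)$.

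**Step III:** While the tests on $S_W$ pass, the agent's return stays close to the index of every shorter window. Choosing the best $W$ in the analysis bounds the extra regret by order $K\sqrt{\Delta_P/B_w}$.

**Step IV:** The audit score $Z$ estimates the total failure of optimism. While it stays small, the extra regret is of order $\Psi+K/\sqrt{B_w}$. We take the better of Steps III and IV and sum over phases.

### 5.3 Bandit Feedback

Suppose that only rewards along the trajectory are observed. In the target $y_t$, replace $r_h^s(z_h^t)$ by the observed reward $r_h^t(z_h^t)$.

**Theorem 5.6.** With this change, the algorithm of Theorem 5.3 has, with probability at least $1-\delta$, regret

$$O\big(H^2K\sqrt{d\iota/w}+\sqrt d\,w(H\Delta_P+\Delta_R)\big).$$

If a bound $\Delta\ge H\Delta_P+\Delta_R$ is known, the best $w$ gives $O\big(H^2\sqrt{d\iota K}+H^{4/3}d^{1/2}(\iota\Delta)^{1/3}K^{2/3}\big)$.

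## 6 Conclusion and Future Work

We determined, up to logarithmic factors, how dynamic regret in this model depends on the number of episodes and on the two variations, for both known and unknown drift. We also identified the optimal complexity factor in the drift term when $\log K\lesssim\log|\mathcal F|\lesssim d$. Our upper and lower bounds on that term still differ by $H^{2/3}$. Closing this gap and removing the need to know $d$ are natural next questions.

# Appendix

## A Proofs for Section 3

**Proof of Lemma 3.2.** Process the indices with $|\phi_k(z_k)|>\alpha$ in order. Put $z_k$ in the first bucket whose current points satisfy $\sum\phi_k(z_t)^2\le\alpha^2$. If this is bucket $j$, then $(j-1)\alpha^2\le b$. Each bucket is an $\alpha$-independent sequence, so it holds at most $\dim(\Phi,\alpha)$ points. ∎

**Proof of Lemma 3.3.** Put $\alpha_0=4\sqrt{db/n}\ge n^{-1/2}$. For $\alpha=2^i\alpha_0$ with $i\ge0$, let $I_\alpha$ contain the indices with

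$$\alpha<|\phi_k(z_k)|\le2\alpha\quad\text{and}\quad|\phi_k(z_k)|>3\sqrt d\,u_k.$$

For $k\in I_\alpha$ we have $u_k^2\le4\alpha^2/(9d)$, and hence

$$\sum_{t\in I_\alpha,\,t<k}\phi_k(z_t)^2\le b+\frac{4\alpha^2|I_\alpha|}{9d}.$$

Lemma 3.2, applied to this subsequence, gives $|I_\alpha|\le d+db/\alpha^2+4|I_\alpha|/9$. If $I_\alpha$ is nonempty, then $\alpha^2\le H^2\le b$, so $|I_\alpha|\le4db/\alpha^2$. The sum in the lemma is therefore at most

$$n\alpha_0+\sum_\alpha2\alpha|I_\alpha|\le n\alpha_0+16db/\alpha_0=8\sqrt{dbn}.\qquad∎$$

## B Proofs for the Planner

For a call $\mathrm{Plan}(k,W,s)$, let $\bar u_h$ be the smallest grid point that is at least $\min\{H,2H\zeta_h(k,W)\}$. Then $\bar u_h\le2H\zeta_h+H/K$. Define

$$D(k,W)=7H\sqrt d\,\big(\zeta(k,W)+H/K\big),\qquad A=H\sqrt d\,\Delta_P.$$

The function $D$ is deterministic and nondecreasing in $W$. By (2),

$$\sum_kD(k,W)\le7AW+7H^2\sqrt d.\tag{4}$$

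### B.1 Concentration and Optimism

**Lemma B.1.** With probability at least $1-\delta/2$, the following holds for every call, every $h$, all $f\in\mathcal F$ and $g\in\mathcal G_h$, and all grid points $u\ge\bar u_h$. Put $g'=\mathcal T_h^sf_{h+1}$ and

$$\psi_t=(g-g')(z_h^t)\,\mathbf 1\{|g-g'|(z_h^t)>u\}.$$

Then, summing over the window,

$$\sum_t\mathbf 1\{|g-g'|(z_h^t)>u\}\big[(g(z_h^t)-y_t)^2-(g'(z_h^t)-y_t)^2\big]\ge\frac14\sum_t\psi_t^2-\beta.$$

*Proof.* First fix $k,W,h,f_{h+1},u$ and arbitrary $g,g'\in\mathcal G_h$. Let

$$\eta_t=v_{f_{h+1}}(x_{h+1}^t)-(P_h^tv_{f_{h+1}})(z_h^t).$$

Given the history through $z_h^t$, this variable is centered and lies in an interval of length $H$. By Hoeffding's lemma, $\exp\sum_t(2\theta\psi_t\eta_t-\theta^2H^2\psi_t^2/2)$ has expectation at most one. Take $\theta=1/(2H^2)$. Markov's inequality gives

$$2\sum_t\psi_t\eta_t\le\frac14\sum_t\psi_t^2+\beta\tag{5}$$

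except with probability $e^{-3\iota}$. There are at most $2K^3H\max_h|\mathcal G_h|^3$ choices, so (5) holds for all of them with probability at least $1-\delta/2$.

Inequality (5) does not involve the rewards. By Assumption 2.2 it applies to $g'=\mathcal T_h^sf_{h+1}$, however $r^s$ was chosen.

The claim is trivial for $u=H$. Otherwise $u\ge2H\zeta_h$. We have $y_t-g'(z_h^t)=\eta_t+b_t$, where

$$b_t=\big((P_h^t-P_h^s)v_{f_{h+1}}\big)(z_h^t),\qquad |b_t|\le H\zeta_h/2\le u/4.$$

The $t$-th summand equals $\psi_t^2-2\psi_tb_t-2\psi_t\eta_t$, which is at least $\psi_t^2/2-2\psi_t\eta_t$. Now apply (5). ∎

For the function $f$ selected by a call, put $e_h=f_h-\mathcal T_h^sf_{h+1}$ and $u_h=\max\{\xi_h(f),\bar u_h\}$. For a trajectory $(z_h)$, define

$$X=\sum_h\big(|e_h(z_h)|-3\sqrt d\,u_h\big)_+\in[0,H^2].$$

Let $\bar X$ be its expectation under $\pi_f$ and $P^k$. We write $X_k$ for the realized value of the call executed in episode $k$.

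**Lemma B.2.** On the event of Lemma B.1, every call satisfies (a) and (b), where $D=D(k,W)$.

(a) $U\ge V_s^*-D$.

(b) $U\le V_{k,s}^{\pi_f}+D+\bar X\le V_s^*+2D+\bar X$.

(c) Moreover, suppose that a set $I$ lies within $W$ consecutive episodes and that each episode of $I$ executes a call with window $W$. Then $\sum_{k\in I}X_k\le56H^2\sqrt{d\iota|I|}$.

*Proof.* (a) For $f=Q_s^*$ we have $f_h=g'$. Lemma B.1 gives $\mathcal L_h^u(f,g)\le\beta$ for all $g$ and all $u\ge\bar u_h$. Thus $\xi_h(Q_s^*)\le\bar u_h$, and the penalized value of $Q_s^*$ is at least $V_s^*-D$.

(b) Telescoping along a trajectory of $\pi_f$ under $P^k$ gives

$$v_{f_1}(x_1)-V_{k,s}^{\pi_f}=\mathbb E\sum_h\big(f_h-r_h^s-P_h^kv_{f_{h+1}}\big)(z_h)\le\mathbb E\sum_he_h(z_h)+\frac H2\zeta.$$

The last expectation is at most $\bar X+3\sqrt d\sum_h(\xi_h(f)+\bar u_h)$. Subtracting the penalty proves the first inequality. Its right side is nonnegative, so taking the positive part preserves it. The same telescoping, applied to the value functions of a policy, gives $|V_{k,s}^\pi-V_{s,s}^\pi|\le H\zeta/2\le D$. This proves the second inequality.

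(c) For a selected $f$, the definition of tolerance gives $\mathcal L_h^{u_h}(f,\mathcal T_h^sf_{h+1})\le\beta$. Lemma B.1 with $g=f_h$ then yields

$$\sum_te_h(z_h^t)^2\,\mathbf 1\{|e_h(z_h^t)|>u_h\}\le8\beta.$$

The window contains all earlier members of $I$, and $e_h\in\Phi_h$. Apply Lemma 3.3 with $b=48H^2\iota$ and sum over $h$. ∎

### B.2 Proofs of Theorems 5.3 and 5.6

By Lemma B.2(a,b), the $k$-th summand in (3) is at most $2D(k,w)+\bar X_k$. Divide the episodes into at most $2K/w$ intervals of length at most $w$. Lemma B.2(c) gives $\sum_kX_k=O(H^2K\sqrt{d\iota/w})$. Lemma E.1 gives $\sum_k\bar X_k\le\sum_kX_k+H^2\sqrt{K\ell}$. Together with (4), this proves the first bound of Theorem 5.3.

For the second bound, round $\min\{K,(H^2K\sqrt{d\iota}/A)^{2/3}\}$ down to obtain $w$. If this number is below one, then $\Psi\ge HK$ and the claim is trivial.

Under bandit feedback, the only change is that $b_t$ gains the term $(r_h^t-r_h^s)(z_h^t)$. Add to $\zeta_h(k,W)$ the quantity $\frac2H\max_{s,t}\|r_h^s-r_h^t\|_\infty$, with the maximum over the same window. Then $|b_t|\le H\zeta_h/2$ holds again, and (2) holds with $\Delta_P+2\Delta_R/H$ in place of $\Delta_P$. Inequality (5) is unchanged, and the new $\zeta_h(k,W)$ is determined before trajectory $k$ is drawn. The same argument therefore proves Theorem 5.6. ∎

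## C Proof of Theorem 5.1

### C.1 Setup

Let $\kappa=B_1$, so that $B_m=\kappa/\sqrt m$. Define

$$w_\star=(\kappa/A)^{2/3},\qquad B_\star=\kappa/\sqrt{w_\star}=Aw_\star=60^{2/3}\Psi.$$

If $A=0$, set $w_\star=\infty$ and $B_\star=0$. We may assume $\max\{B,\sqrt2B_\star\}\le HK$, since otherwise the theorem is trivial. As $\kappa>HK$, this implies $w_\star\ge1$ and $A\le\kappa$.

We work on the event of Lemma B.1 and apply Lemma E.1 to the following sequences, set to zero where undefined.

- Conditioning after the draw in line 2: $X_k$, and $R_k$ on free episodes.
- Conditioning before the draw: $R_k$ on free episodes, the length of the audit started at $k$, and the variables $Z_k^\pm$ defined below.
- Conditioning before the draw, for each $W$: the indicator that $k$ is ordinary with window $W$, and $X_k$ times this indicator.

A sequence whose range depends on the phase is first divided by its upper bound, which is determined by the past. There are at most $8K$ sequences, so the total failure probability is at most $\delta$. Lemma E.1 covers all intervals, including the random phases and audits.

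Fix a phase $w$ with $\epsilon_w\le H$. Then $K\ge w\ge3600\iota$ and $B_w\ge60H^2\sqrt{d\iota K}$. Consequently $H\sqrt{K\ell}$, $H^2\ell$ and $H^2\sqrt d$ are all at most $B_w$, and $M$ is well defined. The definition of $M$ gives

$$H\ell\sqrt{Mw}\le B_M,\qquad B_M\le B_w+\kappa\sqrt{2H\ell/B_w}.\tag{6}$$

There are at most $\ell$ powers of two in $[K]$. Each increment of $Z$ has the form $\epsilon_m/p_m=4H\sqrt{mw}\le4H\sqrt{Mw}$.

### C.2 Audits

Let $\bar D(k,m)=\frac1m\sum_{t=k}^{k+m-1}D(t,m)$ if $k+m-1\le K$, and let $\bar D(k,m)=\epsilon_m$ otherwise. These numbers are deterministic. By (4), $\sum_k\bar D(k,m)\le7Am+2m\epsilon_m$. Summing geometric series, for any power of two $n\le K$,

$$\sum_{m\le n}\sum_k\bar D(k,m)=O(An+B_n).\tag{7}$$

For a free episode, let $\Gamma_k=V_{k-1}^*-U_k^w$. This quantity is determined before the draw.

**Lemma C.1.** Consider an audit of length $m$ started at $k$.

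(a) If $\Gamma_k>3\epsilon_m$ and $\bar D(k,m)<\epsilon_m$, it raises an alarm.

(b) If it raises an alarm, then $\epsilon_m<D(k,w)+2\bar D(k,m)$.

*Proof.* In both cases the audit is completed. Lemmas B.2(c) and E.1 bound the sum of $\bar X$ over the audit by

$$56H^2\sqrt{d\iota m}+H^2\sqrt{m\ell}\le m\epsilon_m.$$

All its calls use $s=k-1$. Averaging Lemma B.2(a,b) gives

$$V_{k-1}^*-\bar D(k,m)\le Y\le V_{k-1}^*+2\bar D(k,m)+\epsilon_m.$$

The lower bound proves (a). The upper bound and $\Gamma_k\le D(k,w)$ prove (b). ∎

If an audit of length $m$ starts at $k$, define

$$Z_k^-=\frac{\epsilon_m}{p_m}\mathbf 1\{\Gamma_k>3\epsilon_m,\ \bar D(k,m)<\epsilon_m\},\qquad Z_k^+=\frac{\epsilon_m}{p_m}\mathbf 1\{\epsilon_m<D(k,w)+2\bar D(k,m)\}.$$

Otherwise set both to zero. By Lemma C.1, the increment of $Z$ lies between $Z_k^-$ and $Z_k^+$. At a free episode, the conditional mean $\bar Z_k^\pm$ is the sum over $m\le M$ of $\epsilon_m$ times the corresponding indicator.

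### C.3 Short Windows Pass Both Tests

**Lemma C.2.** If $c_0$ is a sufficiently large absolute constant, line 4 never ends a phase with $w\le w_\star$.

*Proof.* The constants in this proof do not depend on $c_0$. We have $Aw\le B_w$, so $\sum_kD(k,w)=O(B_w)$ by (4). Let $F$ be the free episodes of the phase up to any execution of line 4. Let $F_W\subseteq F$ be those that are ordinary with window $W$. Write $\bar X_k^W$ for the value of $\bar X$ in the call $\mathrm{Plan}(k,W,k-1)$.

*The tests on $S_W$.* Lemma E.1 gives $|F_W|\le2KW/w+\ell$. Divide $[K]$ into at most $2K/W$ intervals of length at most $W$. By Lemma B.2(c) and Cauchy–Schwarz,

$$\sum_{k\in F_W}X_k\le56H^2\sqrt{2d\iota|F_W|K/W}=O\big(B_w(1+\sqrt{\ell/W})\big).$$

Lemma E.1 also gives $\sum_{k\in F}q_W\bar X_k^W\le2\sum_{k\in F_W}X_k+2H^2\ell$. Summing over $W$,

$$\Xi:=\sum_W\sum_{k\in F}q_W\bar X_k^W=O(\ell B_w).$$

An audit starts with probability at most $\epsilon_w/(2H)$. By Lemma B.2(a,b), the mean of $R_k$ before the draw is therefore at least

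$$V_{k-1}^*-\epsilon_w/2-2D(k,w)-\sum_{W'}q_{W'}\bar X_k^{W'}.$$

Also $U_k^W\le V_{k-1}^*+2D(k,w)+\bar X_k^W$. Hence

$$S_W\le H\sqrt{K\ell}+\frac{B_w}2+4\sum_kD(k,w)+\Big(1+\frac1{q_W}\Big)\Xi=O(\ell B_w\,w/W).$$

*The test on $Z$.* If $\epsilon_m<D(k,w)+2\bar D(k,m)$, then $\epsilon_m<2D(k,w)$ or $\epsilon_m<4\bar D(k,m)$. The numbers $\epsilon_m$ form a geometric sequence with ratio $2^{-1/2}$, so

$$\bar Z_k^+\le7D(k,w)+4\sum_{m\le M}\bar D(k,m).$$

By (4) and (7) with $n=w$, the sum of these bounds is $O(B_w)$. Lemma E.1 and (6) now give

$$Z\le\sum_{k\in F}Z_k^+\le O(B_w)+4H\ell\sqrt{Mw}=O(B_M).\qquad∎$$

### C.4 Regret of One Phase

Fix $c_0$ as in Lemma C.2. Let $\mathrm{Reg}_w$ be the contribution of phase $w$ to the sum in (3).

**Lemma C.3.** $\mathrm{Reg}_w\le O(\ell)\big(B_w+\kappa\sqrt{\min\{A,H\}/B_w}\big)+O(B_\star)$.

*Proof.* Let $F$ be all free episodes of the phase. At each of them, the conditional mean length of a new audit is at most $\ell\epsilon_w/(4H)$. By Lemma E.1, audits occupy at most $\ell B_w/(2H)+M\ell$ episodes. The episodes outside $F$ thus contribute $O(\ell B_w)$.

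Each test statistic can exceed its threshold by at most one increment. At the end of the phase, therefore, $S_W=O(\ell B_ww/W)$ and $Z=O(B_M)$. After the draw, $R_k$ has conditional mean $V_{k,k-1}^{\pi^k}$. Lemma E.1 then shows that, for every $W\le w$,

$$\mathrm{Reg}_w\le O(\ell B_w\,w/W)+\sum_{k\in F}\big(V_{k-1}^*-U_k^W\big).\tag{8}$$

*First bound.* By Lemma B.2(a) and (4), the sum in (8) is at most $O(AW+B_w)$. Choose the largest power of two $W\le\min\{w,\sqrt{B_ww/A}\}$. It exists because $B_ww\ge\kappa\ge A$. Using $B_ww=\kappa^2/B_w$, we obtain

$$\mathrm{Reg}_w\le O(\ell)\big(B_w+\kappa\sqrt{A/B_w}\big).\tag{9}$$

*Second bound.* Take $W=w$ in (8), so that its sum is $\sum_{k\in F}\Gamma_k$. Let $n$ be the largest power of two not exceeding $\min\{M,w_\star\}$.

If $\Gamma_k>3\epsilon_n$, let $m$ be the smallest power of two with $\Gamma_k>3\epsilon_m$. Since $\Gamma_k\le H<\epsilon_1$, we have $1<m\le n$ and $\Gamma_k\le3\epsilon_{m/2}\le5\epsilon_m$. Either $\bar D(k,m)\ge\epsilon_m$, or this $m$ contributes $\epsilon_m$ to $\bar Z_k^-$. In all cases,

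$$\Gamma_k\le3\epsilon_n+5\bar Z_k^-+5\sum_{m\le n}\bar D(k,m).$$

Lemma E.1 and (6) give $\sum_{k\in F}\bar Z_k^-\le2Z+8H\ell\sqrt{Mw}=O(B_M)$. Moreover, $B_n\le B_M+\sqrt2B_\star$ and $An\le B_\star$. By (7), $\sum_{k\in F}\Gamma_k\le O(B_M+B_\star)$. Substituting in (8) and using (6),

$$\mathrm{Reg}_w\le O(\ell)\big(B_w+\kappa\sqrt{H/B_w}\big)+O(B_\star).\tag{10}$$

Take the smaller of (9) and (10). ∎

### C.5 Summing over Phases

By Lemma C.2, every phase that is reached has $w=w_0$ or $w>w_\star/2$. Thus

$$B\le B_w\le\max\{B,\sqrt2B_\star\}\le HK,$$

and the arbitrary play in line 1 never occurs. There are at most $\ell$ phases, and $B_w$ grows by a factor $\sqrt2$ from each to the next. Summing Lemma C.3 gives

$$\sum_w\mathrm{Reg}_w\le O(\ell)\Big(B+B_\star+\kappa\sqrt{\min\{A,H\}/B}\Big).$$

Substitute $\kappa=60H^2K\sqrt{d\iota}$ and $A=H\sqrt d\,\Delta_P$, and apply (3). ∎

## D Proofs of the Lower Bounds

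### D.1 A Family of Sign Vectors

A *$\gamma$-query* to $\sigma\in\{\pm1\}^N$ selects $a\in[N]$ and receives an independent sign, equal to $+1$ with probability $1/2+\gamma\sigma(a)$.

The next lemma gives a small family that has low dimension but looks uniformly random over short periods. Part (ii) is a soft-covering argument in the style of Wyner (1975) and Cuff (2016).

**Lemma D.1.** Let $N,n,b$ be positive integers with $N\ge2^{32}$, $n\ge56\log N$ and $b\le N^{1/8}$. Let $3\le\tau\le\sqrt n/2$, $0<\gamma\le1/4$ and $b\gamma^2\le(\log N)/200$. There are vectors $\chi_{ij}\in\{\pm1\}^N$, indexed by $i,j\in[N]$, with the following properties.

(i) Define $\mu_{ij}(i)=\tau$, and $\mu_{ij}(a)=\chi_{ij}(a)$ for $a\ne i$. The class of all differences $\mu_{ij}-\mu_{i'j'}$ has dimension less than $2n$ at every scale.

(ii) Fix $i$ and any randomized adaptive procedure that makes at most $b$ $\gamma$-queries. Compare its transcript when $\sigma=\chi_{iJ}$, with $J$ uniform on $[N]$, to its transcript when $\sigma$ is uniform on $\{\pm1\}^N$. The total variation distance is at most $2N^{-1/8}$.

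*Proof.* Draw all signs independently and uniformly.

*Part (i).* Put $e=\lceil n/2\rceil$. Fix a set $I\subseteq[N]$ of size $n$ and a forest with $e$ edges on the vertex set $[N]^2$. The coordinatewise products $\chi_u\chi_v$ along the edges of a forest are independent and uniform. By Hoeffding's inequality, the probability that every edge has at most $n/4$ disagreements on $I$ is at most $\exp(-ne/8)\le N^{-7e}$. There are at most $N^{n+4e}\le N^{6e}$ choices of set and forest. With probability at least $1-1/N$, no such pair exists.

On this event, suppose that $a_1,\dots,a_{2n}$ is $\alpha$-independent with witnesses $\phi_l=\mu_{u_l}-\mu_{v_l}$. The points are distinct, and $\alpha<\tau+1\le2\sqrt n/3$. Take $I=\{a_1,\dots,a_n\}$ and consider the edges $\{u_l,v_l\}$ for $l>n$.

Outside at most two coordinates, each disagreement between $\chi_{u_l}$ and $\chi_{v_l}$ contributes $4$ to $\sum_{a\in I}\phi_l(a)^2$. Each edge therefore has at most $n/9+2\le n/4$ disagreements on $I$. We obtain a contradiction by finding a forest with $e$ of these edges.

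- Suppose $\alpha<2$. The values $-1,1,\tau$ are at least $2$ apart, so each witness vanishes at all earlier points. If the edges contained a cycle or a repeated edge, consider its smallest index $l$. All its other edges have equal endpoint values at $a_l$, while edge $l$ does not. This is impossible, so the $n$ edges form a forest.
- Suppose $\alpha\ge2$. Then $|\phi_l(a_l)|>2$, so one endpoint of edge $l$ has first index $a_l$. The edges thus cover at least $n$ distinct vertices, and a spanning forest has at least $n/2$ edges.

*Part (ii).* For a transcript $\omega=(a_t,y_t)_{t\le b}$, define

$$p_\sigma(\omega)=\prod_t\big(\tfrac12+\gamma\sigma(a_t)y_t\big),\qquad \bar p=\mathbb E_\sigma p_\sigma,\qquad \Lambda_\sigma=p_\sigma/\bar p,$$

where $\sigma$ is uniform. Let $\widetilde\Lambda_\sigma=\min\{\Lambda_\sigma,N^{1/4}\}$. By Hoeffding's inequality, with probability at least $1-N(2N)^b\exp(-2N^{1/4})>1/2$,

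$$\frac1N\sum_j\widetilde\Lambda_{\chi_{ij}}(\omega)\ge\mathbb E_\sigma\widetilde\Lambda_\sigma(\omega)-N^{-1/8}\quad\text{for all }i,\omega.\tag{11}$$

Fix vectors for which (i) and (11) both hold. By conditioning on its randomness and padding, we may assume that the procedure is deterministic and makes exactly $b$ queries. Let $Q$ be its transcript law for uniform $\sigma$. The other law has density $N^{-1}\sum_j\Lambda_{\chi_{ij}}$ with respect to $Q$. Since $\mathbb E_\sigma\Lambda_\sigma=1$, (11) bounds the distance by

$$N^{-1/8}+\mathbb E_Q\mathbb E_\sigma(\Lambda_\sigma-\widetilde\Lambda_\sigma)\le N^{-1/8}+N^{-1/4}\,\mathbb E_Q\mathbb E_\sigma\Lambda_\sigma^2.$$

By Jensen's inequality, with the sum over transcripts the procedure can produce,

$$\mathbb E_Q\mathbb E_\sigma\Lambda_\sigma^2\le\mathbb E_{\sigma,\sigma'}\sum_\omega\frac{p_\sigma(\omega)^2}{p_{\sigma'}(\omega)}\le\Big(1+\frac{4\gamma^2}{1/4-\gamma^2}\Big)^b\le\exp(22b\gamma^2)\le N^{1/8}.$$

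The second inequality follows by summing out the responses from last to first. ∎

Both lower bounds use three states $x_1,+,-$. At step 1, the chosen action moves $x_1$ to $+$ or $-$. All other transitions are self-loops. At steps $h\ge2$, the reward is one at $+$. All rewards not otherwise specified are zero.

Given a collection of such MDPs, let $\mathcal F_h$ consist of their optimal action-value functions at step $h$. For $h\ge2$ this is a single function, so realizability and completeness hold. Bellman residuals vanish except at $x_1$ in step 1, where they are differences of members of $\mathcal F_1$.

### D.2 Proof of Theorem 5.4

Set $n=\lfloor d/2\rfloor$, $\tau=\sqrt n/2$, $\nu=(\log N)/200$, and

$$\gamma=\min\left\{\frac1{2\tau},\ \max\left\{\sqrt{\frac\nu K},\Big(\frac{\nu\Delta}{8K}\Big)^{1/3}\right\}\right\},\qquad b=\min\{K,\lfloor\nu/\gamma^2\rfloor\}.$$

We have $\nu/\gamma^2\ge\nu n\ge1$, and Lemma D.1 applies. In model $(i,j)$, action $a\in[N]$ reaches $+$ with probability $1/2+\gamma\mu_{ij}(a)\in[0,1]$. The resulting class has size at most $N^2$ and DBE dimension less than $2n\le d$.

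Fix $i$. Divide the episodes into blocks of length $b$, with the last possibly shorter. In each block use model $(i,J)$ for a fresh uniform $J$. Action $i$ is always optimal.

If $b=K$, there is no drift. Otherwise $\gamma>\sqrt{\nu/K}$, which forces $\gamma^3\le\nu\Delta/(8K)$. There are then at most $K/b\le2K\gamma^2/\nu$ changes, each of size at most $4\gamma$. Hence $\Delta_P\le\Delta$.

Consider a reference environment with success probabilities $1/2+\gamma\sigma(a)$ and a fresh uniform $\sigma$ in each block. The algorithm tries at most $K$ first-step actions. Choose an $i$ that it tries with probability at most $K/N$ in this environment.

Replace $\sigma$ by $\chi_{iJ}$ one block at a time. By Lemma D.1(ii), the law of the history changes by at most $2KN^{-1/8}\le1/8$ in total. Replacing $\chi_{iJ}$ by $\mu_{iJ}$ then changes nothing until action $i$ is first tried. In the true environment, the algorithm thus never tries $i$ with probability at least $1-1/8-K/N\ge1/2$. By averaging, this also holds for some fixed sequence of indices $J$.

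On this event the regret is at least $(H-1)K\gamma(\tau-1)\ge HK\gamma\tau/3$. Substituting $\gamma$ and $\tau$ proves the theorem. ∎

### D.3 Proof of Theorem 5.5

Let $c_1\le1/32$ be a small absolute constant, fixed in Step IV, and take $c=c_1^2/256$. Define

$$\gamma=c_1\sqrt{\Delta/B},\qquad \rho=\lfloor B\Delta\rfloor,\qquad T=\Big\lceil\frac{3B}{\gamma\rho}\Big\rceil,\qquad E=\lceil16B\gamma\rceil.$$

The hypotheses imply

$$B\ge1,\quad \rho\ge B\Delta/2,\quad \gamma K\ge16B,\quad \gamma^{-2}\ge4B,\quad T\le\frac{4B}{\gamma\rho},\quad E\le\rho\le K.\tag{12}$$

Apply Lemma D.1 with $N=\max\{(16K)^8,\lceil e^{400}\rceil\}$, $n=\lceil56\log N\rceil$, $\tau=3$ and $b=\min\{K,\lfloor2\gamma^{-2}\rfloor\}$.

**Step I: The class.** There is one *safe* action. It has first-step reward $1$ and reaches $+$ with probability $1/2+\gamma/2$.

The *risky* actions are pairs $(a,s)\in[N-1]\times\{\pm1\}$. A model is specified by $l\in[N]$ and $\sigma\in\{0\}\cup\{\chi_{Nj}:j\in[N]\}$. In this model, action $(a,s)$ has first-step reward $(1+\mu_{l1}(a))/4$ and reaches $+$ with probability $1/2+\gamma s\sigma(a)$.

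This reward is $1$ if $a=l$ and at most $1/2$ otherwise. We say that index $l$ is *offered*. When $l=N$, nothing is offered. The class has size at most $N(N+1)$.

A residual has the form $\phi=\phi'+\phi''$, where $\phi'$ is a difference of rewards and $\phi''$ is a difference of success probabilities. Both parts vanish at the safe action, and their absolute values do not depend on $s$. By Lemma D.1(i), each part ranges over a class of dimension at most $2n$. Allowing $\sigma=0$ only adds functions of constant absolute value on the risky actions, and these can witness only the first point of a sequence.

Since $|\phi'|\in\{0,1/2,1\}$ and $|\phi''|\le1/4$, both parts are at most $2|\phi|$ in absolute value. At each point of an $\alpha$-independent sequence, one part of the witness exceeds $\alpha/2$ in absolute value. Its sum of squares over the earlier points is at most $4\alpha^2$. Applying Lemma 3.2 to both parts bounds the length by $2\cdot17\cdot2n=O(\log K)$.

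**Step II: The adversary.** Divide the episodes into $E$ blocks, each of length at most $2K/E$. A risky pull is *cheap* if its index is currently offered, and *expensive* otherwise.

The adversary keeps a pointer, initially $1$, and advances it after every $T$ cheap pulls. It offers the pointer's index whenever the pointer is at most $\rho$ and the current block has had fewer than $\gamma^{-2}$ cheap pulls. Otherwise it offers nothing. This rule uses only past actions. It changes the reward at most $\rho+2E\le3\rho$ times, so $\Delta_R\le3B\Delta$.

We use this rule with three laws for the transitions.

- Under $\mathbb P_0$, $\sigma=0$ throughout.
- Under $\mathbb P_1$, each block uses $\sigma=\chi_{NJ}$ for a fresh uniform $J$.
- Under the auxiliary law $\mathbb Q$, each block uses a fresh uniform sign vector.

Every transition sequence under $\mathbb P_1$ has $\Delta_P\le4\gamma(E-1)\le64B\gamma^2\le\Delta$.

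**Step III: Regret.** Let $\mathcal E$ be the event that there are at most $2B/\gamma$ risky pulls, of which at most $2B$ are expensive. Under $\mathbb P_0$, every risky pull loses at least $\gamma/2$ and every expensive pull loses at least $1/2$. If the first alternative of the theorem fails, then $\mathbb P_0(\mathcal E)\ge3/4$.

On $\mathcal E$, the pointer never passes $\rho$, because $\rho T\ge3B/\gamma$. At most $2B\gamma\le E/8$ blocks reach their limit of cheap pulls, and these cover at most $K/4$ episodes. Risky pulls take at most $K/8$ episodes, by (12). So in at least $K/2$ episodes an index is offered and the agent plays safe.

Under $\mathbb P_1$, one of the two offered actions is better than the safe action by $\gamma/2$. On $\mathcal E$, the regret is therefore at least $\gamma K/4\ge cK\sqrt{\Delta/B}$.

**Step IV: Indistinguishability.** Modify the algorithm to play safe forever once it has made more than $2B$ expensive pulls. This preserves the probability of $\mathcal E$ under all three laws.

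The modified algorithm makes at most $3B$ expensive pulls. In each block it makes at most $\gamma^{-2}+1+3B\le2\gamma^{-2}$ risky pulls. A pull of $(a,s)$ with next state $y\in\{\pm1\}$ is a $\gamma$-query with response $sy$. Applying Lemma D.1(ii) block by block gives $\mathrm{TV}(\mathbb P_1,\mathbb Q)\le1/8$.

It remains to compare $\mathbb P_0$ and $\mathbb Q$. A *cell* $C$ is a pair consisting of a block and an index $a$. Let $t_C$ be its number of pulls and $S_C$ the sum of their responses. Define $\theta$ by $\tanh\theta=2\gamma$, so that $\theta\le3\gamma$. Under $\mathbb Q$ the signs of different cells are independent, and hence

$$\frac{d\mathbb Q}{d\mathbb P_0}=\prod_C\frac{\cosh(\theta S_C)}{(\cosh\theta)^{t_C}}.$$

Under $\mathbb P_0$, responses are fair signs. As the episodes proceed, both $S_C^2-t_C$ and $S_C^4-6t_CS_C^2+3t_C^2+2t_C$ are martingales. Thus $\mathbb E_0S_C^2=\mathbb E_0t_C$ and $\mathbb E_0S_C^4\le6\mathbb E_0[t_CS_C^2]$. Cauchy–Schwarz then gives $\mathbb E_0S_C^4\le36\mathbb E_0t_C^2$.

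Using $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, the quadratic terms cancel in expectation, and

$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le\frac{\theta^4}{12}\sum_C\mathbb E_0S_C^4\le3\theta^4\,\mathbb E_0\sum_Ct_C^2.$$

At most $\rho$ indices receive cheap pulls, each at most $T$ times. There are at most $3B$ expensive pulls. Therefore $\sum_Ct_C^2\le2\rho T^2+18B^2$. By (12),

$$\gamma^4\rho T^2\le16\gamma^2B^2/\rho\le32c_1^2,\qquad \gamma^4B^2\le c_1^4.$$

The divergence is thus $O(c_1^2)$. Choose $c_1$ small enough that Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb Q)\le1/8$.

It follows that $\mathbb P_1(\mathcal E)\ge3/4-1/8-1/8=1/2$. By averaging, some fixed transition sequence has the same property. Step III now gives the second alternative. ∎

## E Auxiliary Lemma

**Lemma E.1.** Let $Z_1,\dots,Z_K\in[0,a]$ be adapted, with conditional means $\bar Z_k$ given the past. With probability at least $1-\delta/(16K)$, every interval $I\subseteq[K]$ satisfies

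$$\Big|\sum_I(Z_k-\bar Z_k)\Big|\le a\sqrt{|I|\ell},\qquad \sum_IZ_k\le2\sum_I\bar Z_k+a\ell,\qquad \sum_I\bar Z_k\le2\sum_IZ_k+2a\ell.$$

*Proof.* Rescale to $a=1$ and fix $I$. The first inequality follows from Azuma–Hoeffding. By convexity, conditionally on the past,

$$\mathbb Ee^{Z_k}\le e^{(e-1)\bar Z_k},\qquad \mathbb Ee^{-Z_k}\le e^{-(1-1/e)\bar Z_k}.$$

Markov's inequality for the corresponding exponential supermartingales gives the other two. Each of the four one-sided bounds fails with probability at most $e^{-\ell}$. A union bound over intervals gives failure probability at most $4K^2e^{-\ell}\le\delta/(16K)$. ∎
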